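\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\per}{Per}
\DeclareMathOperator{\spt}{spt}
\def\R{\mathbb{R}}\def\O{\Omega}\def\HH{\mathcal{H}}\def\eps{\varepsilon}
\def\s{\sigma}\def\hs{\hat\sigma}\def\vt{\vartheta}\def\L{\Lambda}
\def\M{\mathbf{M}^\alpha}\def\n{\mathbf{n}}\def\Qb{\overline Q}\def\res{\llcorner}
\numberwithin{equation}{section}
\newtheorem{teo}{Theorem}[section]
\newtheorem{prop}[teo]{Proposition}
\newtheorem{lem}[teo]{Lemma}

\title{Large singular sets of optimal regions for congested transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
A low-congestion region $C\subset\R^d$ is chosen so as to minimize a transportation cost plus a multiple of its perimeter. We show that, for $d\ge3$ and any nonzero bounded source, the singular part of $\partial C$ can be as large as a hypersurface. For suitable finite congestion functions its dimension is at least $d-1$, and under a capacity constraint it has positive area. For two multiples of $|\s|^p$, $p>2$, we obtain every lower bound below $d-1-1/p$ at high contrast.
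\end{abstract}
\maketitle

\section{Introduction}

Suppose that traffic in a bounded Lipschitz domain $\O\subset\R^d$ is generated by the difference $f$ between the densities of departures and arrivals. The admissible fluxes form the class
$$\Gamma_f=\{\s\in L^1(\O;\R^d):\ -\dive\s=f\text{ in }\O,\ \s\cdot\n=0\text{ on }\partial\O\}.$$
A planner may lower the congestion function from $H_2$ to $H_1$ in a region $C$, at a price proportional to the perimeter of $C$ in $\R^d$. This leads to the problem
\begin{equation}\label{pb}
\min\Big\{\int_CH_1(\s)\,dx+\int_{\O\setminus C}H_2(\s)\,dx+k\per(C):\ C\subset\O,\ \s\in\Gamma_f\Big\}.
\end{equation}
Buttazzo, Carlier and Guarino Lo Bianco \cite[Theorem 2.1]{bcg} proved that an optimal region exists if $0\le H_1\le H_2$ are continuous, convex and superlinear and the infimum is finite. They left the regularity of its boundary open.

Write $\partial C=\spt|D1_C|$, let $\partial^*C$ be the reduced boundary, and call $\Sigma=\partial C\setminus\partial^*C$ the singular set. Near a point of $\Sigma$ the boundary is not a $C^1$ hypersurface. Earlier work bounds $\Sigma$ from above. For the related problem in which gradients replace fluxes, introduced in \cite{ab,lin}, one has $\dim\Sigma<d-1$ \cite{df,fj}, and full planar regularity holds at moderate contrast \cite{ll}. The closest results to \eqref{pb} concern quadratic energies. Arroyo-Rabasa \cite{ar} proved $\HH^{d-1}(\Sigma)=0$ for compliance problems, and De Philippis, Hirsch and Vescovo \cite{dhv} proved $\dim\Sigma<d-1$ for a model of charged drops.

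We show that no bound of the form $\dim\Sigma<d-1$ holds in the generality of \cite{bcg}. Throughout, $d\ge3$, $f\in L^\infty(\O)$ has zero mean, and $U\subset\O$ is any open set in which $f$ is not a.e.\ zero. The following statements concern \emph{every} optimal region.
\begin{itemize}
\item[-] If $H_2$ imposes a capacity that is insufficient for $f$, then $\HH^{d-1}(\Sigma\cap U)$ stays bounded below as $k\to\infty$, although $\per(C)\to0$ (Theorem \ref{tcap}).
\item[-] For every $H_1$ of polynomial growth and every large $k$, there is a finite $H_2$, satisfying all the assumptions of \cite{bcg}, for which $\dim(\Sigma\cap U)\ge d-1$ (Theorem \ref{tfull}).
\item[-] If $H_1=a|\s|^p$ and $H_2=|\s|^p$ with $p>2$, and $s<d-1-1/p$, then $\dim(\Sigma\cap U)\ge s$ for small $a$ and suitable $k$ (Theorem \ref{tpow}).
\end{itemize}
Thus even with isotropic congestion functions of the same power growth, the dimension can be arbitrarily close to $d-1$. We prove no matching upper bounds, and the function $H_2$ in the second statement depends on the data.

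The mechanism is that in dimension $d\ge3$ a thin tube has small perimeter. The region $C$ can therefore collect traffic through a branching system of tubes, and the traffic has to enter it through a large set of tips. Fractal singularities of a different origin are known for double phase integrals with a prescribed coefficient \cite{fmm}.

Several ingredients have precedents. The dyadic constructions of Section \ref{sch} are of the type used in branched transport \cite{xia,bcm}, and Lemma \ref{lcut} is the classical argument for removable singularities \cite{car}. Branched transport limits of other energies were obtained in \cite{os,cgos}, and the dimension of an irrigated measure was estimated in \cite{dgr}.

\section{Thin low-congestion channels}\label{sch}

We write $Q_r(x)=x+(-r,r)^d$, $Q_r=Q_r(0)$, $K=\spt(1_C\,dx)$ and $\hs=\s1_{\O\setminus C}$. At each point of $K\setminus\Sigma$ the set $C$ has density $1/2$ or $1$. Fix $p>2$ and put
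$$s_p=d-1-\frac1p,\qquad\alpha=\frac{d-2}{s_p},\qquad N=(d-1)(p-1).$$
Then $ps_p=N+d-2$ and $0<(d-1)(1-\alpha)<1$. Constants $c$ depend on $d$ and $p$, unless we say otherwise.

A \emph{channel} is a pair $(w,D)$, where $D$ is a bounded set of finite perimeter and $w\in L^p(\R^d;\R^d)$ vanishes outside $D$. Channels are added by summing the fields and taking the union of the sets. We set
$$W_\rho(w,D)=\rho^N\int|w|^p\,dx+\rho^{2-d}\per(D);$$
the function $W_\rho^{1/p}$ is subadditive.

Let $\delta_x^\rho=1_{B_\rho(x)}/|B_\rho|$. If $\rho\le\rho'\le c\ell$ and $|x-y|\le c\ell$, there is a channel in $B_{c\ell}(x)$, called a \emph{link}, with
\begin{equation}\label{link}
\dive w=\delta_x^\rho-\delta_y^{\rho'},\qquad\int|w|^p\le c\ell\rho^{-N},\qquad\per(D)\le c\ell(\rho')^{d-2}.
\end{equation}
To obtain it, convolve the oriented segment $[x,y]$ with $\delta_0^\rho$ and add a radial field in $B_{\rho'}(y)$.

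We also use the following consequence of the Hahn--Banach theorem, always together with the trace and Poincar\'e inequalities. If $O$ is a ball or a cube and a distribution $G$ satisfies $|\langle G,\phi\rangle|\le M\|\nabla\phi\|_{L^{p'}(O)}$, then $G=\dive w$ with $w=0$ outside $O$ and $\|w\|_p\le M$.

\begin{lem}\label{ltree}
Let $S$ be a $(d-1)$-dimensional cube with side $\ell$ and centre $x_S$, and let $\HH_S=\HH^{d-1}\res S$. There are channels in $B_{c\ell}(x_S)$ with the following properties.
\begin{itemize}
\item[(i)] Given $0<\rho\le\ell$: $\ \dive w=\ell^{1-d}\HH_S-\delta^\rho_{x_S}$ and $W_\rho(w,D)\le c\ell$.
\item[(ii)] Given $A\subset S$ of finite perimeter with $\HH_S(A)\le2^{-d}\ell^{d-1}$, and $g\in L^p(S)$ vanishing outside $A$, with mean $\bar g$ on $S$:
$$\dive w=(g-\bar g)\HH_S,\qquad\int|w|^p\le c\ell\int_S|g|^p,\qquad\per(D)\le c\ell\per(A;S).$$
\end{itemize}
\end{lem}

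\begin{proof}
(i) Give each dyadic subcube of generation $j$ the flux $m_j=2^{-j(d-1)}$ and the radius $\rho m_j^{1/s_p}$. Join its centre to the centre of its parent by $m_j$ times a link. The links of one generation have bounded overlap, so their total cost $W_\rho$ is at most
$$c\ell\,2^{-j}m_j^{\alpha-1}=c\ell\,2^{-j(1-(d-1)(1-\alpha))}.$$
The sum over $j$ therefore converges, and the divergences telescope.

(ii) We may assume $\HH_S(A)>0$. Subdivide $S$ dyadically, discarding the cubes in which $A$ is negligible and stopping at those in which $A$ has density greater than $2^{-d}$. In every cube $R$ so obtained the density is at most $1/2$. Put $m_R=\int_Rg$ and $\rho_R=\HH_S(A\cap R)^{1/(d-1)}$. The H\"older and relative isoperimetric inequalities give
$$|m_R|^p\rho_R^{-N}\le\int_R|g|^p,\qquad\rho_R^{d-2}\le c\per(A;R).$$
Join $\delta^{\rho_R}_{x_R}$ to the corresponding measure of the parent by $m_R$ times a link.

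In a stopping cube, $\rho_R$ is comparable to the side $\ell_R$. There we also solve $\dive w=g\HH_R-m_R\delta_{x_R}^{\rho_R}$ in $B_{d\ell_R}(x_R)$, with $\int|w|^p\le c\ell_R\int_R|g|^p$. This ball has perimeter at most $c\ell_R\per(A;R)$.

Generation $j$ thus satisfies the required bounds with $2^{-j}\ell$ in place of $\ell$. The stopping cubes cover almost all of $A$, so the sum has divergence $g\HH_S-m_S\delta_{x_S}^{\rho_S}$. Now subtract $m_S$ times the channel of (i) with $\rho=\rho_S$.
\end{proof}

\begin{lem}\label{lcheap}
For every $\eps>0$ there are a field $z$ with $\|z\|_\infty\le\eps$ and a constant $c_\eps$ such that, for all small $\rho$, some channel $(w,D)$ with $D\subset\O$ satisfies $z+w\in\Gamma_f$ and $W_\rho(w,D)\le c_\eps$.
\end{lem}

\begin{proof}
Bogovskii's theorem \cite[Theorem III.3.1]{gal} gives $\s_f\in\Gamma_f\cap W_0^{1,2d}(\O)$. This field is continuous and vanishes on $\partial\O$. Approximate it uniformly, within $\eps$, by a finite combination $z'$ of fields $e_i1_Q$, where the cubes $Q$ are small compared with their distance from $\partial\O$. The divergence of $e_i1_Q$ is the difference of the area measures of two opposite faces. Lemma \ref{ltree}(i) and \eqref{link} therefore give a channel with $\dive w=\dive z'$. Take $z=\s_f-z'$.
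\end{proof}

\begin{lem}\label{lcut}
Let $\s\in\Gamma_f$ and $\phi\in C_c^\infty(\O)$. If the cubes $Q_{r_i}(x_i)$, $r_i\le1$, cover $K\cap\spt\phi$, then
$$\Big|\int\hs\cdot\nabla\phi-\int f\phi\Big|\le c\|\phi\|_{C^1}\sum_i\Big(\frac1{r_i}\int_{Q_{5r_i/4}(x_i)}|\hs|+\|f\|_\infty r_i^d\Big).$$
\end{lem}

\begin{proof}
Pass to a finite subcover. Let $\psi$ be the maximum of standard cutoffs equal to $1$ on $Q_{r_i}(x_i)$ and supported in $Q_{5r_i/4}(x_i)$. The function $\phi(1-\psi)$ is supported away from $K$, where $-\dive\hs=f$. Hence the left-hand side is unchanged when $\phi$ is replaced by $\phi\psi$, and the estimate follows.
\end{proof}

\section{Rapidly growing congestion}

In this section $H_1\ge0$ is convex and superlinear, with $H_1(\s)\le c_0(1+|\s|^p)$ for some $c_0$ and $p>2$. Constants may depend on the data, but not on $k$.

We allow $H_2\ge H_1$ to be convex and lower semicontinuous with values in $[0,+\infty]$. The bulk cost is still lower semicontinuous when $C_n\to C$ in $L^1$ and $\s_n\rightharpoonup\s$ in $L^1$. Indeed, along a subsequence, $1_{C_n}=1_C$ for all large $n$ outside a set of small measure. Hence the existence proof of \cite{bcg} applies.

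\begin{teo}\label{tcap}
Let $H_2$ be finite near $0$ and equal to $+\infty$ for $|\s|>\delta$. Assume that some $\phi\in C_c^\infty(U)$ satisfies
\begin{equation}\label{gap}
\gamma_0:=\int f\phi-\delta\int|\nabla\phi|>0.
\end{equation}
Then there are $k_0,c_1>0$ such that, for $k\ge k_0$, every optimal region satisfies $\HH^{d-1}(\Sigma\cap U)\ge c_1$. Moreover $\per(C)\to0$ as $k\to\infty$.
\end{teo}

\begin{proof}
Let $m(k)$ be the minimum in \eqref{pb}. Lemma \ref{lcheap} gives pairs $(z+w,D)$ of finite cost with $\per(D)$ arbitrarily small. Hence $\per(C)\le m(k)/k\to0$, and also $|C|\to0$.

For $x\in K\setminus\Sigma$ put
$$R(x)=\sup\{r:\ |C\cap Q_r(x)|>\tfrac14|Q_r|\}>0.$$
For large $k$ we have $R(x)\le1/6$. The density of $C$ in $Q_{R(x)}(x)$ is exactly $1/4$. By Vitali's lemma and the relative isoperimetric inequality, there are disjoint cubes $Q_{R_i}(x_i)$, $R_i=R(x_i)$, such that
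\begin{equation}\label{fat}
K\setminus\Sigma\subset\bigcup_iQ_{6R_i}(x_i),\qquad R_i^{d-1}\le c\per(C;Q_{R_i}(x_i)).
\end{equation}
Add an almost optimal cover of $\Sigma\cap U$ and apply Lemma \ref{lcut}. Since $|\hs|\le\delta$, we get
$$\gamma_0\le c\big(\per(C)+\HH^{d-1}(\Sigma\cap U)\big),$$
which proves the theorem.
\end{proof}

Condition \eqref{gap} holds for all small $\delta$. We now remove the constraint, at the price of an arbitrarily small change of gauge.

\begin{teo}\label{tfull}
There is $k_0$ with the following property. Let $k\ge k_0$, and let $h$ be a Hausdorff gauge with $h(r)/r^{d-1}\to\infty$ as $r\to0$. Then there is a finite, continuous, convex $H_2\ge H_1$ such that every optimal region satisfies $\HH^h(\Sigma\cap U)>0$. In particular, for $h(r)=r^{d-1}\log(1/r)$ near $0$, we obtain $\dim(\Sigma\cap U)\ge d-1$.
\end{teo}

\begin{proof}
Fix $\phi$ and $\delta$ satisfying \eqref{gap}. We look for
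$$H_2(\s)=H_1(\s)+\sum_{j\ge1}t_j(|\s|-j\delta)_+,$$
where the sum is locally finite. Given $t_1,\dots,t_{n-1}$, let
$$H^{n,t}=H_1+\sum_{j<n}t_j(|\s|-j\delta)_++t(|\s|-n\delta)_+,\qquad H^{n,\infty}=\sup_tH^{n,t}.$$
Whatever the later choices, $H^{n,t_n}\le H_2\le H^{n,\infty}\le H^{1,\infty}$. All the minimum values are thus at most the value $m(k)$ corresponding to $H^{1,\infty}$. As in the previous proof, $m(k)/k\to0$.

Define the open set
$$G_\rho(C)=\{y:\ |C\cap Q_r(y)|>\tfrac13|Q_r|\text{ for some }r>\rho\}.$$
We claim that, if $\rho_n$ is small and $t_n$ is large, every region that is optimal for some $H_2$ between $H^{n,t_n}$ and $H^{n,\infty}$ satisfies
\begin{equation}\label{ui}
\per\big(C;\R^d\setminus G_{\rho_n}(C)\big)\le2^{-n}/k.
\end{equation}
Otherwise there are optimal pairs $(\s_l,C_l)$ violating \eqref{ui} with $\rho_n=1/l$ and $t_n=l$. Along a subsequence, $C_l\to C$ and $\s_l\rightharpoonup\s$ in $L^1$. By lower semicontinuity for each $H^{n,t}$ and monotone convergence, the bulk cost of $(\s,C)$ for $H^{n,\infty}$ is at most the lower limit of the bulk costs of $(\s_l,C_l)$. On the other hand, the total costs of $(\s_l,C_l)$ do not exceed the minimum for $H^{n,\infty}$. It follows that $\per(C_l)\to\per(C)$.

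As $\rho\downarrow0$, the sets $G_\rho(C)$ increase to a set containing $\partial^*C$. Choose $\rho$ and an open $V\Subset G_\rho(C)$ with $\per(C;V)>\per(C)-2^{-n}/k$. For large $l$ we have $V\subset G_{1/l}(C_l)$. Since $\liminf\per(C_l;V)\ge\per(C;V)$, this is a contradiction, and the claim follows.

Let $\omega>0$ satisfy $(1+\omega)^d=4/3$. We choose $\rho_n\downarrow0$ and then $t_n$, inductively, so that \eqref{ui} holds and
$$h(r)\ge(n+2)r^{d-1}\ \text{ for }r\le\rho_n,\qquad m(k)/t_n\le\delta|Q_{\omega\rho_n}|.$$
We also require $\|\nabla\phi\|_\infty m(k)/t_1\le\gamma_0/2$.

Let $(\s,C)$ be optimal for the resulting $H_2$. Since $\int(|\hs|-n\delta)_+\le m(k)/t_n$, the mean of $|\hs|$ is at most $(n+1)\delta$ on every cube of radius at least $\omega\rho_n$. For the same reason,
$$\int f\phi-\int\hs\cdot\nabla\phi\ge\gamma_0/2.$$

Take the cubes \eqref{fat}. If $R_i\le\omega\rho_n$, then $Q_{R_i}(x_i)$ does not meet $G_{\rho_n}(C)$, since otherwise $R(x_i)>\rho_n$. So the cubes with $\omega\rho_{n+1}<R_i\le\omega\rho_n$ contribute at most $c(n+2)2^{-n}/k$ to the sum in Lemma \ref{lcut}. Those with $R_i>\omega\rho_1$ contribute at most $c\per(C)$. Finally, a subset of $\Sigma$ of diameter $r\le\omega\rho_1$ lies in a cube of radius $2r$, which contributes at most $ch(r)$. Hence
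$$\frac{\gamma_0}2\le c\Big(\frac{m(k)+1}k+\HH^h(\Sigma\cap U)\Big),$$
with $c$ independent of $k$ and $h$. It remains to take $k_0$ large.
\end{proof}

\section{Power congestion functions}

When $H_1$ and $H_2$ have the same growth, the mean of $|\hs|$ on small cubes can grow like a power, and the preceding argument fails. We follow the flux from one scale to the next instead.

\begin{teo}\label{tpow}
Let $p>2$, $H_1=a|\s|^p$, $H_2=|\s|^p$ and $k=\kappa\,a^{-(d-2)/N}$. There is $\kappa_0>0$ such that, for every $\kappa\in(0,\kappa_0]$ and every $s<d-1-1/p$, all optimal regions satisfy
$$\dim(\Sigma\cap U)\ge s$$
provided $a$ is sufficiently small.
\end{teo}

Put $a=\eta^N$, multiply $\s$ and $f$ by $\kappa^{-1/p}$, and divide the cost by $\kappa$. The cost in a set $V$ becomes
$$E(V)=\int_{V\setminus C}|\s|^p+\eta^N\int_{V\cap C}|\s|^p+\eta^{2-d}\per(C;V).$$
An optimal pair is a \emph{local minimizer}: it minimizes $E$ under compactly supported changes that preserve $\dive\s$. Varying $\s$ alone shows that, in each cube,
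\begin{equation}\label{pot}
(\eta^N1_C+1_{C^c})|\s|^{p-2}\s=\nabla u\qquad\text{for some }u\in W^{1,p'}.
\end{equation}
The rescaling $\s\mapsto r^{1/p}\s(x+r\,\cdot)$ preserves local minimality and $\eta$, and multiplies the source by $r^{1+1/p}$. It also preserves the quantities
\begin{align*}
e(x,r)&=r^{1-d}E(Q_{20r}(x)),\\
q(x,r)&=r^{-s_p}\sup\Big\{\int\hs\cdot\nabla\phi:\ \phi\in C_c^\infty(Q_{4r}(x)),\ r|\nabla\phi|\le1\Big\}.
\end{align*}

We call $(x,r)$ \emph{thin} if $Q_{20r}(x)$ lies in the domain and $C$ fills at most half of it. In that case the relative isoperimetric inequality gives
\begin{equation}\label{iso}
|C\cap Q_{20r}(x)|\le c\big(\eta^{d-2}e(x,r)\big)^{d/(d-1)}r^d.
\end{equation}

By a \emph{network} we mean a compactly supported rectifiable $1$-current $T=\theta\vec\tau\,\HH^1\res\Gamma$ of finite mass, with $\theta>0$ on $\Gamma$, such that $\dive T$ is a finite measure and $\M(T)=\int_\Gamma\theta^\alpha d\HH^1<\infty$. It is \emph{optimal} if it minimizes $\M$ among networks with the same divergence. Since $\M$ is subadditive, its restriction to almost every cube is then optimal too. With $\omega_{d-1}$ the volume of the unit ball of $\R^{d-1}$, define $c_*$ by
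\begin{equation}\label{cstar}
c_*m^\alpha=\min_{\varrho>0}\big\{m^p(\omega_{d-1}\varrho^{d-1})^{1-p}+(d-1)\omega_{d-1}\varrho^{d-2}\big\}.
\end{equation}
The following result is proved in Section \ref{slim}.

\begin{prop}\label{pcomp}
Let $(\s_n,C_n)$ be local minimizers in $Q_{20}$, with parameters $\eta_n$, sources $f_n$ and energies $E_n$, for which $(0,1)$ is thin. Assume that $E_n(Q_{20})\le\L_n\to\L\in[0,\infty]$ and
$$\rho_n:=\eta_n\L_n^{1/(d-2)}\to0,\qquad\eta_n+\|f_n\|_\infty=o\big(\min\{1,\L_n^{1/p}\}\big).$$
If $0<\L<\infty$, assume also that $\dive\hs_n\to0$ in $\mathcal D'(Q_4)$. Then, along a subsequence, the measures $E_n/\L_n$ converge weakly$^*$ in $Q_3$ to
$$\nu=|v|^p\,dx+c_*\theta^\alpha\HH^1\res\Gamma.$$
Here $|v|\le c$ in $Q_2$, and $T=\theta\vec\tau\,\HH^1\res\Gamma$ is an optimal network with $\dive T=0$ in $Q_3$. Moreover $T=0$ if $\L=0$, and $v=0$ if $\L=\infty$.
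\end{prop}

\begin{lem}\label{ldens}
There is $\eps_0>0$ such that $e(x,r)\ge\eps_0$ whenever $x\in K$, $(x,r)$ is thin and $\eta+r^{1+1/p}\|f\|_\infty\le\eps_0$.
\end{lem}

\begin{proof}
We claim that, for some $\vt\in(0,1/10)$ and all small $\eps$, the property
$$(y,r)\text{ is thin},\qquad\max\{e(y,r),\ \eta,\ r^{1+1/p}\|f\|_\infty\}\le\eps$$
passes from $r$ to $\vt r$. Thinness follows from \eqref{iso}. If the energy bound failed along a sequence $\eps_n\to0$, we could rescale and apply Proposition \ref{pcomp} with $\L_n=\eps_n$. This would give $\vt^{d-1}\le\nu(\Qb_{20\vt})\le c\vt^d$, which is false for small $\vt$.

Fix such an $\eps$ and take $\eps_0$ much smaller. If $e(x,r)<\eps_0$, the property holds at $(y,r/2)$ for every $y\in Q_r(x)$. By iteration, the lower density of the perimeter at $y$ is at most $c\eps$, so $y\notin\partial^*C$. Thus $1_C$ is constant in $Q_r(x)$, and it is zero by \eqref{iso}. This contradicts $x\in K$.
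\end{proof}

Since $p>2$, we can fix $s_0$ with $1+(d-2)/p<s_0<s_p$. The \emph{weight} of $(x,r)$ is $r^{s_0}e(x,r)^{1/p}$.

\begin{lem}\label{lcov}
There is $\eps_1\in(0,\eps_0)$ with the following property. Call $(x,r)$ \emph{good} if
$$x\in K,\qquad(x,r)\text{ is thin},\qquad e(x,r)\le1/\eps_1,\qquad q(x,r)\ge\eps_1.$$
Let $x\in K$, let $(x,r)$ be thin but not good, and assume
$$\eta+r^{1+1/p}\|f\|_\infty+\eta^{d-2}e(x,r)\le\eps_1.$$
Then there are $\vt\in[\eps_1,1/40]$ and finitely many $x_i\in K\cap\Qb_r(x)$ such that the cubes $\Qb_{\vt r}(x_i)$ cover $K\cap\Qb_r(x)$, the pairs $(x_i,\vt r)$ are thin, and their total weight is at most the weight of $(x,r)$.
\end{lem}

\begin{proof}
Otherwise, take counterexamples with $\eps_1=1/n$, rescaled so that $(x,r)=(0,1)$. Put $\L_n=e_n(0,1)\ge\eps_0$. Along a subsequence, either $\L_n\to\infty$, or $\L_n\to\L<\infty$ and $q_n(0,1)\to0$. In both cases Proposition \ref{pcomp} applies.

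Fix a small $\vt$. Take maximal $\vt$-separated sets $\{x_i^n\}\subset K_n\cap\Qb_1$, in the maximum norm. We may assume that their cardinality is constant and that $x_i^n\to x_i$. For large $n$ the pairs $(x_i^n,\vt)$ are thin by \eqref{iso}.

If $\L<\infty$, Lemma \ref{ldens} gives $\nu(\Qb_{20\vt}(x_i))\ge\eps_0\vt^{d-1}/\L$, whereas $|v|^p$ contributes at most $c\vt^d$. If $\L=\infty$, then $v=0$. So for small $\vt$ the network carries at least half of $\nu(\Qb_{20\vt}(x_i))$.

Compare $T$ with the cone over its slice on $\partial Q_\varrho(x_i)$. For a.e.\ $\varrho\in(20\vt,21\vt)$ this gives
$$\nu(\Qb_{20\vt}(x_i))\le c\vt\sum_{\Gamma\cap\partial Q_\varrho(x_i)}\theta^\alpha.$$
Raise this to the power $1/p$, average in $\varrho$, and sum over $i$ using bounded overlap. We obtain
$$\limsup_n\sum_i\vt^{s_0}\Big(\frac{e_n(x_i^n,\vt)}{\L_n}\Big)^{1/p}\le c\,\vt^{s_0-1-(d-2)/p}\int_{\Gamma\cap Q_2}\theta^{\alpha/p}\,d\HH^1.$$
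The integral is finite by Proposition \ref{pnet}. For small $\vt$ the right-hand side is less than $1$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{tpow}]
We may assume $s>0$. Fix $r_0\le1/40$ such that $r_0^{1+1/p}\|f\|_\infty$, for the normalized source, is sufficiently small compared with $\eps_1$. We only consider radii at most $r_0$.

\emph{Step 1: a stopping procedure.} Suppose that $K\cap\spt\phi$ is covered by finitely many cubes $\Qb_{r_1}(x_i)$, with $x_i\in K$ and $r_1\le1/40$. Suppose also that the pairs $(x_i,r_1)$ are thin and have total weight at most $A$. Fix $r'<r_1$. Whenever a pair is not good and has radius greater than $r'$, replace it by the family given by Lemma \ref{lcov}. The total weight does not increase, so such a pair has $e\le(A/(r')^{s_0})^p$. The lemma therefore applies if $\eta$ is small in terms of $A$ and $r'$.

The procedure ends with pairs $(y_j,r_j)$, $\eps_1r'\le r_j\le r_1$, each of which is good or has $r_j\le r'$. Moreover $Q_{20r_j}(y_j)\subset\bigcup_iQ_{20r_1}(x_i)$. By Vitali's lemma, select a family $\mathcal G$ of good pairs whose cubes $\Qb_{5r_j}(y_j)$ are disjoint and whose cubes $Q_{16r_j}(y_j)$ cover all the good cubes.

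Apply Lemma \ref{lcut} with the radii $16r_j$, using $\mathcal G$ and the pairs that are not good. By H\"older's inequality and Lemma \ref{ldens}, each pair contributes at most $cr_j^{s_p}e(y_j,r_j)^{1/p}$. Hence
\begin{equation}\label{stop}
\Big|\int\hs\cdot\nabla\phi-\int f\phi\Big|\le c\|\phi\|_{C^1}\Big(A(r')^{s_p-s_0}+\sum_{\mathcal G}r_j^{s_p}\Big).
\end{equation}

\emph{Step 2: there is a good pair in $U$.} For the moment use the original variables, and fix $\phi\in C_c^\infty(U)$ with $\int f\phi=1$. By Lemma \ref{lcheap} with $\rho=L\eta$, for small $\eta$ the minimum in \eqref{pb} is at most
$$c\eps^p|\O|+cc_\eps(L^{-N}+\kappa L^{d-2}).$$
Choose $\eps$, then $L$, then $\kappa_0$, so that this bound forces $\int\hs\cdot\nabla\phi\le1/2$.

Now fix $\kappa\le\kappa_0$ and return to the normalized variables. The left-hand side of \eqref{stop} is at least $\kappa^{-1/p}/2$. The energy $E(\O)$ is bounded independently of $\eta$, so $|C|\to0$ as $\eta\to0$. Start Step 1 from a maximal $r_1$-separated subset of $K\cap\spt\phi$, with $r_1$ fixed and so small that all the cubes $Q_{20r_1}(x_i)$ lie in $U$. Then $A$ can be taken independent of $\eta$. If $r'$ and then $\eta$ are small, \eqref{stop} shows that $\mathcal G\ne\emptyset$.

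\emph{Step 3: a good pair has many good descendants.} Rescale a good pair to $(0,1)$. Choose $\phi\in C_c^\infty(Q_4)$ with $|\nabla\phi|\le1$ and $\int\hs\cdot\nabla\phi\ge\eps_1/2$. By the choice of $r_0$, we have $|\int f\phi|\le\eps_1/4$.

Start Step 1 from a maximal $r_1$-separated subset of $K\cap\Qb_4$. For small $\eta$ these pairs are thin by \eqref{iso}, and $A$ depends only on $r_1,d,p$. For small $r'$, inequality \eqref{stop} gives $\sum_{\mathcal G}r_j^{s_p}\ge c_1$, with $c_1=c_1(d,p)>0$. We choose $r_1$ so that $c_1r_1^{s-s_p}\ge1$, then $r'$, then $\eta$. These choices do not depend on the good pair.

Thus each good pair $(x,r)$ has finitely many good descendants $(y_j,r_j)$ whose cubes $\Qb_{5r_j}(y_j)$ are disjoint and contained in $Q_{5r}(x)$, with
$$\eps_1r'r\le r_j\le r/40,\qquad\sum_jr_j^s\ge r^s.$$

\emph{Step 4: conclusion.} Iterate Step 3 from the pair found in Step 2. The nested cubes define a compact set $Z\subset K\cap U$. Distribute a unit mass among descendants in proportion to $r_j^s$. A cube of the construction with radius $5r$ then has mass at most a fixed multiple of $r^s$.

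Given a small $\varrho$, the first cubes with $r\le\varrho$ along the branches are disjoint and have $r\ge\eps_1r'\varrho$. So only boundedly many of them meet a ball of radius $\varrho$. The mass distribution principle gives $\HH^s(Z)>0$.

Finally, by \eqref{iso}, the lower density of $C$ at every point of $Z$ is at most $c(\eta^{d-2}/\eps_1)^{d/(d-1)}<1/2$. Therefore $Z\subset\Sigma$.
\end{proof}

\section{The limit transportation network}\label{slim}

We use two results on currents. A normal $1$-current is rectifiable if its slices by almost all hyperplanes parallel to the coordinate hyperplanes are atomic \cite{wh}. A network whose divergence is a finite combination of Dirac masses can be replaced by a polyhedral one with the same divergence, increasing $\M$ by an arbitrarily small amount \cite[Corollary 1.3]{cfm}.

\begin{proof}[Proof of Proposition \ref{pcomp}]
Put
$$v_n=\L_n^{-1/p}\hs_n,\qquad T_n=\L_n^{-1/\alpha}\s_n1_{C_n},\qquad b_n=\L_n^{1/p-1/\alpha}.$$
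Then
$$\nu_n:=E_n/\L_n=(|v_n|^p+\rho_n^N|T_n|^p)\,dx+\rho_n^{2-d}|D1_{C_n}|$$
has mass at most $1$. Passing to a subsequence and using \eqref{iso}, we may assume that $\sum_n|C_n\cap Q_{20}|<\infty$, that $\nu_n\rightharpoonup\nu$, and that $v_n\rightharpoonup v$ in $L^p$. Then $\nu\ge|v|^pdx$. Set $\tilde v=v$ if $\L<\infty$, and $\tilde v=0$ if $\L=\infty$.

\emph{Step 1: hyperplane sections.} Fix a unit vector $\xi$ and consider the sections $\Pi_t=\{x\cdot\xi=t\}\cap Q_{20}$ that meet $Q_5$. Put $A_n=C_n\cap\Pi_t$ and
$$\mu_{n,t}=(|v_n|^p+\rho_n^N|T_n|^p)\HH^{d-1}\res\Pi_t+\rho_n^{2-d}|D1_{A_n}|,$$
where the last derivative is taken within $\Pi_t$. Slicing of $BV$ functions gives $\int\mu_{n,t}\,dt\le\nu_n$. If $\mu_{n,t}(\Pi_t)\le L$ and $A_n$ fills at most half of $\Pi_t$, the relative isoperimetric and H\"older inequalities yield
\begin{equation}\label{sec}
\HH^{d-1}(A_n)\le c_L\rho_n^{d-1},\qquad\int_{\Pi_t}|T_n|\le c_L.
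\end{equation}

For a.e.\ $t$ we have $\HH^{d-1}(A_n)\to0$, and by Fatou's lemma $\mu_{n,t}(\Pi_t)$ is bounded along some subsequence. Along any such subsequence, let $\mu$ and $\lambda$ be joint weak$^*$ limits of $\mu_{n,t}$ and $|T_n|\HH^{d-1}\res\Pi_t$. We claim that
\begin{equation}\label{atom}
\lambda\text{ is atomic},\qquad c_*\sum_x\lambda(\{x\})^\alpha\delta_x\le\mu.
\end{equation}

Let $\psi\in C_c^1(\Pi_t;[0,1])$ equal $1$ on an open set $V$, and write $\HH^{d-1}(A_n\cap V)=\omega_{d-1}(\rho_n\varrho_n)^{d-1}$. The sharp Sobolev inequality for $\psi1_{A_n}$, together with \eqref{sec}, gives
$$(d-1)\omega_{d-1}\varrho_n^{d-2}\le\rho_n^{2-d}\int\psi\,d|D1_{A_n}|+o(1).$$
By H\"older's inequality and \eqref{cstar},
$$c_*\Big(\int_V|T_n|\Big)^\alpha\le\int\psi\,d\mu_{n,t}+o(1).$$
Thus $c_*\lambda(B)^\alpha\le\mu(B)$ for compact sets $B$, and hence for Borel sets. The complement of the atoms of $\mu$ can be split into pieces of arbitrarily small $\mu$-measure. Since $\alpha<1$, it is $\lambda$-negligible, and \eqref{atom} follows.

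\emph{Step 2: the limit current.} Choose $r_n\in(4,5)$ such that the $2d$ sections containing the faces of $Q_{r_n}$ have bounded energy and satisfy \eqref{sec}. We apply Proposition \ref{pmass} to $D=C_n\cap Q_{r_n}$, using \eqref{pot}.

If $\L=0$, we apply it to $\s_n$ with $\rho=\eta_n$ and get
$$\int_{C_n\cap Q_4}|\s_n|\le c(\eta_n+\L_n)=o(\L_n^{1/p}).$$
Hence $\L_n^{-1/p}\s_n\rightharpoonup v$ in $L^1(Q_4)$ and $\dive v=0$ there. In this case we set $T=0$.

If $\L>0$, we apply it to $\L_n^{-1/\alpha}\s_n$ with $\rho=\rho_n$, and find that $T_n$ is bounded in $L^1(Q_4)$. Let $T$ be a weak$^*$ limit. The fields $b_n(v_n-\tilde v)$ tend weakly to zero in $L^p$, and $\dive\tilde v=0$ in $Q_4$. Therefore
$$Y_n:=T_n+b_n(v_n-\tilde v)\rightharpoonup T,\qquad\dive Y_n\to0\ \text{ uniformly in }Q_4.$$
By the divergence theorem, for a.e.\ $t$ the traces $Y_n\cdot\xi$ on $\Pi_t\cap Q_4$ converge in distributions to the slice $T_t$.

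Along a subsequence as in Step 1, this expresses $T_t$ as an atomic measure dominated by $\lambda$, plus a weak $L^p$ limit $g_t$ of $b_n(v_n-\tilde v)\cdot\xi$. By uniqueness of the Lebesgue decomposition, $g_t$ does not depend on the subsequence. The set of $t$ with $\mu_{n,t}(\Pi_t)>L$ has measure at most $1/L$. So, for each test function $\psi$, the functions
$$t\mapsto\int_{\Pi_t}\psi\,b_n(v_n-\tilde v)\cdot\xi$$
converge in measure to $\int\psi g_t$. They also tend weakly to zero in $L^p$, whence $g_t=0$.

Thus the slices are atomic, with $|T_t|\le\lambda$. White's theorem, applied to smooth cutoffs of $T$, gives $T=\theta\vec\tau\,\HH^1\res\Gamma$.

Let $0\le\psi\in C_c(Q_4)$ and $\eps>0$. Use \eqref{atom} along a subsequence realizing $\liminf_n\int(\psi+\eps)\,d\mu_{n,t}$. Fatou's lemma and the coarea formula give
$$c_*\int_\Gamma\psi\,\theta^\alpha|\vec\tau\cdot\xi|\,d\HH^1\le\int\psi\,d\nu+\eps.$$
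Let $\eps\to0$ and take the supremum of these measures over a countable dense set of directions $\xi$. By mutual singularity we obtain, for every value of $\L$,
\begin{equation}\label{low}
\nu\ge|v|^pdx+c_*\theta^\alpha\HH^1\res\Gamma\qquad\text{in }Q_4.
\end{equation}

\emph{Step 3: the comparison inequality.} Choose a generic $r\in(3,4)$ and a subsequence along which the sections containing the faces of $Q_r$ have bounded energy. Let $v'\in L^p(Q_r)$ satisfy $\dive(v'1_{Q_r})=\dive(\tilde v1_{Q_r})$. Let $T'$ be a network with $\dive T'=\dive(T\res Q_r)$, and take $T'=0$ if $\L=0$. We prove that
\begin{equation}\label{up}
\nu(Q_r)\le\int_{Q_r}|v'|^p+c_*\M(T').
\end{equation}

Divide $\partial Q_r$ into $(d-1)$-dimensional cubes $S$ of small side $h$, and denote averaging on these cubes by a bar. The constants in $O(h)$ below do not depend on $h$ or $n$. The functions $g_n=(v_n-\tilde v)\cdot\n$ are bounded in $L^p(\partial Q_r)$, and
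\begin{equation}\label{split}
\begin{split}
\s_n\cdot\n={}&\L_n^{1/p}\tilde v\cdot\n+\L_n^{1/p}(g_n-\bar g_n)+c_n\\
&+\L_n^{1/\alpha}\big(T_n\cdot\n-\overline{T_n\cdot\n}\big)+J_n.
\end{split}
\end{equation}
Here $c_n=O(\|f_n\|_\infty)$ is the mean of $\s_n\cdot\n$, and
$$J_n=\L_n^{1/\alpha}\overline{T_n\cdot\n}+\L_n^{1/p}\bar g_n-c_n$$
is constant on each $S$ and has zero mean. We say that a field \emph{carries} a function $g$ on $\partial Q_r$ if its divergence is $-g\HH^{d-1}\res\partial Q_r$. We carry the five terms of \eqref{split} separately.

The first is carried by $\L_n^{1/p}v'$. The second has zero mean on each $S$. Solving in the cubes of side $h$ inside $Q_r$ that are based on the sets $S$, we carry it by a field of $L^p$ norm $O(h^{1/p})\L_n^{1/p}$. The third, together with the source $f_n$, is accounted for by a field in $Q_r$ of norm $o(\L_n^{1/p})$. By \eqref{sec} and Lemma \ref{ltree}(ii), the fourth is carried by a channel of cost $W_{\eta_n}=O(h)\L_n$.

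If $\L=0$, then $\L_n^{-1/p}\s_n\cdot\n\to v\cdot\n$ in distributions by Step 2. Also $\L_n^{1/\alpha-1/p}T_n\cdot\n\to0$ in $L^1$ by \eqref{sec}. So $g_n\rightharpoonup0$ and $\L_n^{-1/p}J_n\to0$ uniformly. Hence $J_n$ is carried by a field in $Q_r$ of norm $o(\L_n^{1/p})$.

If $\L>0$, we may assume that $T_n\cdot\n\,\HH_S\rightharpoonup\beta_S$. By \eqref{atom} these measures are atomic, and $\sum_S\sum_x|\beta_S(\{x\})|^\alpha$ is bounded independently of $h$. As in Step 2, the traces $Y_n\cdot\n$ converge to the atomic measure $-\dive(T\res Q_r)$. Consequently $b_ng_n\rightharpoonup0$, and
$$\dive T'=-\sum_S\beta_S,\qquad\L_n^{-1/\alpha}\int_SJ_n\to m_S:=\beta_S(\overline S).$$

Join the atoms of each $\beta_S$ to $x_S$ by segments, and apply polyhedral approximation. We obtain a polyhedral network $P$ with
$$\dive P=-\sum_Sm_S\delta_{x_S},\qquad\M(P)\le\M(T')+O(h).$$
After projecting its vertices and subdividing, we may assume that $P$ lies in $\Qb_r$ and that its edges meet only at endpoints.

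Replace an edge of multiplicity $m$ by a cylinder of radius $\rho_n\varrho$, with $\varrho$ optimal in \eqref{cstar}, on which a constant field has flux $m$. At each vertex $x$, connect the end discs to multiples of $\delta_x^{\rho_n}$ inside a ball of radius $O(\rho_n)$. By scaling, these corrections and the overlaps of the cylinders have cost $W_{\rho_n}=o(1)$. The resulting channel has cost at most $c_*\M(P)+o(1)$.

Next use \eqref{link} and Lemma \ref{ltree}(i), with radius $\rho_n|m_S|^{1/s_p}$, to pass from $m_S\delta_{x_S}^{\rho_n}$ to $m_Sh^{1-d}\HH_S$. By bounded overlap this costs at most $ch\sum_S|m_S|^\alpha+o(1)=O(h)+o(1)$.

The remaining error $\L_n^{-1/\alpha}J_n-\sum_Sm_Sh^{1-d}1_S$ has zero mean and tends to zero in a fixed finite-dimensional space. The same constructions with radius $\eps\rho_n$ carry it at cost at most $c_h(o(1)\eps^{-N}+\eps^{d-2})$, which is negligible for small $\eps$. Multiplying the fields by $\L_n^{1/\alpha}$ turns a cost $W_{\rho_n}$ into the cost $W_{\eta_n}=\L_nW_{\rho_n}$. This takes care of $J_n$.

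Let $z_n$ be the sum of the fields constructed in $Q_r$, and let $(w_n,D_n)$ be the sum of the channels, so that $D_n\subset Q_{r+ch}$. The pair
$$\big(\s_n1_{\R^d\setminus Q_r}+z_n+w_n,\ (C_n\setminus Q_r)\cup D_n\big)$$
is a competitor. By \eqref{sec}, cutting $C_n$ along $\partial Q_r$ costs $O(\rho_n)\L_n$. Since $\eta_n\to0$, the contribution of $z_n$ inside $D_n$ is $o(\L_n)$. The old energy in $Q_{r+ch}\setminus Q_r$, divided by $\L_n$, vanishes as $n\to\infty$ and then $h\to0$, because $\nu(\partial Q_r)=0$. Minimality and the triangle inequality in $L^p$ now give \eqref{up}.

\emph{Step 4: conclusion.} Take $v'=\tilde v$ and $T'=T\res Q_r$ in \eqref{up}. Then $v=\tilde v$ in $Q_r$, and equality holds in \eqref{low} on $Q_r$. Other choices of $v'$ and $T'$ show that $T\res Q_r$ is optimal and that $v$ minimizes $\int_{Q_r}|v|^p$ for its divergence and normal trace. Thus $|v|^{p-2}v$ is the gradient of a $p'$-harmonic function. The interior gradient estimate \cite{dib} gives $\sup_{Q_2}|v|^p\le c\int_{Q_3}|v|^p\le c$.
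\end{proof}

\appendix
\section{A mass inequality}

\begin{prop}\label{pmass}
Let $O$ be a cube, $D\subset O$ a set of finite perimeter, $\s\in L^p(O;\R^d)$ and $u\in W^{1,p'}(O)$. Assume that $\s\cdot\nabla u\ge0$ in $O$, and that on $D$ the field $\nabla u$ is a positive constant multiple of $|\s|^{p-2}\s$. Assume also that $\dive\s$ and $\s\cdot\n$ belong to $L^p$, with $\int_O|\dive\s|+\int_{\partial O}|\s\cdot\n|\le\Phi$. Then, for every $\rho>0$,
$$\int_D|\s|\le c(d,p,\Phi)\big(\rho+W_\rho(\s1_D,D)\big).$$
\end{prop}

\begin{proof}
We may assume $\Phi\le1$. Replacing $\s$ by $\rho^{d-1}\s(\rho\,\cdot)$ and multiplying $u$ by a constant, we reduce to $\rho=1$ and $\nabla u=|\s|^{p-2}\s$ on $D$. Extend $u$ to a Sobolev function on $\R^d$. Testing $\dive\s$ with truncations of $u$ gives
$$\int_{D\cap\{t_1<u<t_2\}}|\s|^p\le t_2-t_1.$$
So the image under $u$ of the measure $|\s|^j1_{D\cap\{\s\ne0\}}dx$ has a density $m_j$ for $0\le j\le p$, and $m_p\le1$. By H\"older's inequality, $m_1m_{p-1}\le m_0m_p\le m_0$.

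Fix $l>0$ and put $\tau(t)=\int_{-\infty}^t\min\{m_1,l\}$, $M=\tau(+\infty)$ and $w=\tau\circ u$. For every interval $I$,
\begin{equation}\label{two}
\int_{D\cap\{w\in I\}}|\s|\ge|I\cap(0,M)|,\qquad\int_{D\cap\{w\in I\}}|\nabla w|\le|D\cap\{w\in I\}|.
\end{equation}
Let $\mu$ be the image of $|\s|^p1_Ddx+|D1_D|$ under the precise representative of $w$. Suppose $M\ge2$ and fix $y\in(0,M)$. Set $I_L=(y-L,y+L)$ and $V(L)=|D\cap\{w\in I_L\}|$. Apply the Sobolev inequality to $(1-|w-y|/2L)_+1_D$ and use \eqref{two}. This gives
$$V(L)^{(d-1)/d}\le c\big(\mu(I_{2L})+V(2L)/L\big).$$

Fix a small $\eps=\eps(d)\le1$. If $V(1)\le\eps$, then \eqref{two} and H\"older's inequality give $\mu(I_1)\ge1$. Otherwise, let $L\ge1$ be the largest power of $2$ with $V(L)>\eps L^d$. Then $V(2L)\le2^d\eps L^d$, so the last term above can be absorbed, and $\mu(I_{2L})\ge L^{d-1}/c\ge L/c$.

In both cases $y$ is the centre of an interval $I$ with $|I|\le c\mu(I)$. Vitali's lemma gives $M\le c\mu(\R)$. Hence in all cases $M\le2+cW_1(\s1_D,D)$, and we let $l\to\infty$.
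\end{proof}

\section{An estimate for optimal networks}

The next statement is a weak form of the interior regularity studied in \cite{xia2,bcm}. We give a direct proof, which requires no assumption on the terminals.

\begin{prop}\label{pnet}
If $T$ is an optimal network with $\dive T=0$ in $Q_3$, then $\int_{\Gamma\cap Q_2}\theta^\gamma\,d\HH^1<\infty$ for every $\gamma\in(0,\alpha]$.
\end{prop}

\begin{proof}
For a.e.\ $r\in(2,3)$, the network $T_r=T\res Q_r$ is optimal, and its divergence has atoms $\pm\theta(x)$ at the points of $\Gamma\cap\partial Q_r$. Comparing it with $(1\pm\eps\chi)T_r$ and using strict concavity, we see that
\begin{equation}\label{cyc}
\chi\text{ bounded},\quad\dive(\chi T_r)=0\quad\Longrightarrow\quad\chi T_r=0.
\end{equation}
In particular $T_r$ is acyclic. By Smirnov's theorem \cite{sm,ps}, it is a superposition $\int[\zeta]\,d\pi(\zeta)$ of simple oriented arcs, with no cancellation in either mass or boundary.

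Fix $m\le1$ and put
$$X=\sum_{x\in\Gamma\cap\partial Q_r}\min\{\theta(x)/m,1\}^\alpha.$$
Call an atom \emph{heavy} if $\theta>m$. There are at most $X$ heavy atoms, and the others have total mass at most $mX$.

By \eqref{cyc}, the averages of $[\zeta]$ over any two sets of positive measure of arcs with the same two heavy endpoints coincide. So almost all these arcs define the same current. The finitely many currents so obtained span a space on which the divergence is injective, again by \eqref{cyc}. This space has dimension at most $X$. By Carath\'eodory's theorem, the part of $T_r$ made of arcs between heavy atoms is a positive combination $\sum_jc_j[\zeta_j]$ of at most $X$ of them.

Let $T'=\sum_{c_j>m}c_j[\zeta_j]$. Then $T'=\chi T_r$, with $0\le\chi\le1$ and $\chi=0$ on $\{\theta\le m\}$. The measure $\beta=\dive(T_r-T')$ has total variation at most $4mX$. Treating heavy and other atoms separately gives $\sum_x|\beta(\{x\})|^\alpha\le5m^\alpha X$.

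Join each atom of $\beta$ to the nearest point of a grid of mesh $h\le1$, and join the grid points to the origin. This yields a network $Z$ with $\dive Z=\beta$ and
$$\M(Z)\le cm^\alpha(hX+h^{-d}X^\alpha).$$
Put $\varsigma=1-(1-\alpha)/(d+1)<1$ and $h=(1+X)^{\varsigma-1}$. Comparing $T_r$ with $T'+Z$, we get
\begin{equation}\label{tail}
\int_{\Gamma\cap Q_r\cap\{\theta\le m\}}(\theta/m)^\alpha\,d\HH^1\le c(1+X)^\varsigma.
\end{equation}

Now set $Y(r,m)=\int_{\Gamma\cap Q_r}\min\{\theta/m,1\}^\alpha d\HH^1$. Suppose that $Y(r_1,m)=O(m^{-b})$ as $m\to0$, which is true for $r_1=3$ and $b=\alpha$. Let $2<r_2<r_1$. By the coarea formula we can choose $r\in(r_2,r_1)$, depending on $m$, with $X=O(m^{-b})$. Then \eqref{tail} bounds both the contribution of $\{\theta\le m\}$ to $Y(r_2,m)$ and the length of $\Gamma\cap Q_{r_2}\cap\{m/2<\theta\le m\}$ by $O(m^{-\varsigma b})$. Summing the latter bound over dyadic values of $m$ gives $Y(r_2,m)=O(m^{-\varsigma b})$.

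After finitely many repetitions, $\HH^1(\Gamma\cap Q_2\cap\{\theta>m\})=O(m^{-\gamma/2})$. Together with $\M(T)<\infty$, this proves the claim.
\end{proof}

\end{document}
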